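\documentclass[11pt]{amsart}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\usepackage[pdfborder={0 0 0}]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{remark}
\newtheorem{step}{Step}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cMf}{\mathcal{M}_{\mathrm{fin}}}
\newcommand{\tcM}{\widetilde{\mathcal{M}}}
\newcommand{\tS}{\widetilde{\Sigma}}
\newcommand{\eps}{\varepsilon}
\newcommand{\1}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}
\numberwithin{equation}{section}

\begin{document}
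\title[Martingale Schr\"odinger Bridges and Rebalancing]{Martingale Schr\"odinger Bridges and the Value of Rebalancing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The entropy of the martingale Schr\"odinger bridge measures what an exponential investor gains from holding European options and trading the underlying stocks dynamically. We ask by what factor it can exceed the gain without rebalancing, uniformly over all option prices. For a Gaussian reference model with one stock and $N$ periods of arbitrary lengths, the sharp factor is~$N$. With several stocks it can be arbitrarily large. We compute it for all Gaussian models with two covariance regimes, and thus for all two-period models: it equals~$N$ if and only if the two covariance matrices are ordered. We also characterize the option prices for which the bridge exists. The proof constructs calibrated martingales by a controlled stochastic localization and rests on a sharp lower bound for the entropy of its barycenter.
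\end{abstract}

\maketitle

\section{Introduction and Main Results}

Among the arbitrage-free models that fit a given smile, the martingale Schr\"odinger bridge of~\cite{HL} is the one with the least entropy relative to a reference measure. Nutz, Wiesel and Zhao~\cite{NWZ} studied it in a two-period market where all options on the terminal stock price can be bought at time zero. Assuming that the minimal entropy is finite, they identified it, up to the risk aversion, with the certainty equivalent of an exponential investor who holds options and trades the stock dynamically.

An investor who never rebalances obtains a smaller and explicit quantity, the entropy of the terminal marginal. Suppose that the stock is a martingale under the reference measure. Then stock trading alone is worthless, and the gap between the two entropies arises because hedging makes it safe to hold more of a mispriced option. \emph{By what factor can rebalancing multiply the value of the option market?} It is not evident that this factor is finite. A large option position may nearly cancel against a large stock position, and cancellations of this kind cause the non-closedness of semistatic outcomes found in~\cite{ALS}. We answer the question for Gaussian reference models, without restricting the shape of the smile.

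Consider $d$ stocks and $N$ periods. The prices, shifted so that $S_0=0$, form the canonical process $(S_1,\dots,S_N)$ on $(\R^d)^N$. Under the reference measure~$P$, the increments $\Delta S_k=S_k-S_{k-1}$ are independent with laws $\cN(0,C_k)$, where the matrices $C_k$ are positive definite. An example is the Bachelier model sampled at arbitrary dates. (A deterministic drift would add the same constant to the entropy of every martingale measure.) We write $Q^k$ for the law of $S_k$ under a measure~$Q$, so that
\[
 P^k=\cN(0,D_k),\qquad D_k:=C_1+\dots+C_k.
\]
Every option $g(S_N)$ is available at the price $E^\nu[g]$, for a given probability measure $\nu$ on~$\R^d$. With $H$ denoting relative entropy, the martingale Schr\"odinger bridge problem is
\begin{equation}\label{eq:problem}
 \cH(\nu):=\inf_{Q\in\tcM(\nu)}H(Q|P),
\end{equation}
where $\tcM(\nu)$ is the set of martingale measures $Q\ll P$ with $Q^N=\nu$. As in~\cite{NWZ}, we let $\cMf(\nu)$ consist of those $Q\in\tcM(\nu)$ which are equivalent to~$P$ and have finite entropy. The standing assumption of that paper is $\cMf(\nu)\neq\emptyset$. In our setting it can be read off from~$\nu$.

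\begin{proposition}\label{pr:feasible}
We have $\cMf(\nu)\neq\emptyset$ if and only if $\nu$ is centered, $\nu\sim P^N$ and $H(\nu|P^N)<\infty$. In that case, \eqref{eq:problem} has a unique minimizer~$Q_*$, and $Q_*\in\cMf(\nu)$.
\end{proposition}

For risk aversion $\gamma>0$, the optimal certainty equivalent from buying and holding options is $H(\nu|P^N)/\gamma$, by the Donsker--Varadhan formula. With dynamic trading it becomes $\cH(\nu)/\gamma$; see \cite[Proposition~1.2]{NWZ} for $d=1$ and $N=2$. We define the \emph{amplification factor} $\kappa(P)$ as the smallest constant such that
\begin{equation}\label{eq:kappa}
 H(\nu|P^N)\le\cH(\nu)\le\kappa(P)\,H(\nu|P^N)\quad\mbox{for all centered }\nu.
\end{equation}
The first inequality is simply data processing. We call two symmetric matrices \emph{ordered} if their difference is positive or negative semidefinite.

\begin{theorem}\label{th:N}
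We always have $N\le\kappa(P)<\infty$. If the matrices $C_k$ and $(C_1+\dots+C_{k-1})/(k-1)$ are ordered for each $2\le k\le N$, then
\[
 \kappa(P)=N.
\]
In particular, this holds whenever $d=1$, and for the Bachelier model in any dimension with any choice of trading dates.
\end{theorem}

Thus, for a single stock, the worst case depends on the number of dates and not on their positions. The situation changes if one direction of the market becomes more volatile over time while another becomes less so. Our main result quantifies this effect exactly.

\begin{theorem}\label{th:main}
Suppose that $m\ge1$ of the matrices $C_1,\dots,C_N$ equal $A$ and the other $n\ge1$ equal $B$, in any order. Let $b_-$ and $b_+$ be the smallest and largest eigenvalues of $A^{-1}B$. Then
\begin{equation}\label{eq:main}
 \kappa(P)=N+\frac{mn\,(b_+-1)^+\,(1-b_-)^+}{m+n\,b_+b_-}.
\end{equation}
In particular, $\kappa(P)=N$ if and only if $A$ and $B$ are ordered. For an arbitrary two-period model,
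\[
 \kappa(P)=\max\Big\{2,\ \frac{(1+b_+)(1+b_-)}{1+b_+b_-}\Big\}.
\]
\end{theorem}

For instance, take two independent stocks, one realizing $90\%$ of its variance in the first period and the other $90\%$ in the second. Each stock by itself has factor~$2$, but the pair has factor~$50/9$. Whenever $A$ and $B$ are not ordered, the upper bound in~\eqref{eq:kappa} is attained by an explicit family of marginals. For those, the optimal option position is exactly $\kappa(P)$ times the one chosen without rebalancing; see Proposition~\ref{pr:extremal}.

The bound also limits what discrete hedging can achieve for a given claim. For bounded measurable $g:\R^d\to\R$, let
\[
 \pi(g;\gamma):=\inf_h\frac1\gamma\log E^P\Big[\exp\Big(\gamma g(S_N)+\gamma\sum_{k=1}^N h_k\cdot\Delta S_k\Big)\Big]
\]
be the seller's indifference price, where $h$ ranges over bounded predictable strategies. Define $\pi_0(g;\gamma)$ in the same way with constant strategies.

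\begin{corollary}\label{co:hedging}
For all such $g$ and all $\gamma>0$, we have $\pi_0(g;\gamma/\kappa(P))\le\pi(g;\gamma)\le\pi_0(g;\gamma)$.
\end{corollary}

This is a non-asymptotic counterpart to the scaling limits of~\cite{CD,DZ}, in which the risk aversion grows in proportion to the number of equidistant trading dates.

The closest earlier result is due to Cont~\cite[Proposition~2.4 and (2.17)]{Cont}. In his study of specific relative entropy, he computes the entropy of the Bass martingale on an equidistant grid, and this yields $\cH(\nu)\le N H(\nu|P^N)$ when $C_1=\dots=C_N$. The Bass martingale cannot give a bound that is uniform over grids, even for $d=1$ and $N=2$; see Section~\ref{se:prelim}. We are not aware of earlier sharp bounds for unequal covariances, or of the phenomenon $\kappa(P)>N$. The bridge with two prescribed marginals is studied in~\cite{NW,BBBL}. Those works describe the structure of the optimizer, and~\cite{BBBL} relates it to filtering and stochastic localization. Here the intermediate marginals are free, and the task is to choose them well.

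Our construction reveals the terminal price gradually, using Eldan's stochastic localization~\cite{Eldan} with a matrix-valued control as in~\cite{EMZ}, and takes the barycenter of the localized measure as the price at the preceding date. It is well understood how much entropy the localized measure loses; see~\cite{Eldan20,EAM}. We also need that the \emph{barycenter} has enough entropy. A lower bound of this type is known for a fixed Gaussian channel~\cite{AKG}. Lemma~\ref{le:barycenter} gives a sharp one for observations that are normalized by the current covariance, and it holds no matter how the observed directions are adapted to the past. These directions are then free to minimize the remaining, quadratic part of the cost. The right choice follows a logistic equation in time, whose solution produces the constant~\eqref{eq:main}.

For three or more distinct covariance matrices, the proof gives the explicit upper bound~\eqref{eq:recursion}, but we do not know the exact factor in general. We also leave open the corresponding questions for the Black--Scholes model and for other utility functions.

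Section~\ref{se:lower} contains the lower bounds for $\kappa(P)$. Section~\ref{se:upper} establishes the upper bounds and completes the proofs.

\section{Lower Bounds and Extremal Bridges}\label{se:lower}

We begin with notation and standard facts. The differential entropy of a law $\mu$ with Lebesgue density~$p$ is $\Ent(\mu)=-\int p\log p$. We set $\Ent(\mu)=-\infty$ if there is no density, and use the same symbol for random variables. If $\mu$ has mean~$a$ and covariance $\Sigma\succ0$, then for any $\Gamma\succ0$,
\begin{equation}\label{eq:gauss}
\begin{split}
 H(\mu|\cN(a,\Gamma))&=-\Ent(\mu)+\tfrac12\log\det(2\pi\Gamma)+\tfrac12\tr(\Gamma^{-1}\Sigma)\\
 &\ge\phi(\Gamma^{-1/2}\Sigma\Gamma^{-1/2}),
\end{split}
\end{equation}
where $\phi(\Sigma):=\frac12(\tr\Sigma-d-\log\det\Sigma)$. The inequality holds because Gaussians maximize entropy for a given covariance. We shall often use the Donsker--Varadhan inequality
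\begin{equation}\label{eq:DV}
 E^Q[V]\le H(Q|R)+\log E^R[e^V],
\end{equation}
valid for probability measures $Q,R$ and any $V$ that is nonnegative or $Q$-integrable. For matrices, $|\cdot|$ is the Frobenius norm.

\begin{lemma}\label{le:compact}
A sequence of martingale measures $Q_j$ with $\sup_jH(Q_j|P)<\infty$ has a subsequence converging weakly to a martingale measure. If $\cH(\nu)<\infty$, the infimum in~\eqref{eq:problem} is attained by a unique measure.
\end{lemma}

\begin{proof}
By~\eqref{eq:DV} with $V=c\sum_k|S_k|^2$ and small $c>0$, the second moments of the $Q_j$ are bounded. This gives tightness, as well as the uniform integrability needed to pass the martingale property to the limit. The second claim follows since $H(\cdot|P)$ is weakly lower semicontinuous and strictly convex.
\end{proof}

The first lower bound reflects that a martingale with a concentrated terminal law must be concentrated in every period.

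\begin{lemma}\label{le:lowerN}
We have $\kappa(P)\ge N$.
\end{lemma}

\begin{proof}
Let $\nu=\cN(0,\eps I)$ and $Q\in\tcM(\nu)$. The increments are orthogonal under~$Q$, so each has covariance at most $\eps I$. By subadditivity, $\Ent(Q)\le\frac{Nd}2\log(2\pi e\eps)$. Since $P$ has a bounded Lebesgue density, it follows that $\cH(\nu)\ge\frac{Nd}2\log(1/\eps)-c$ with $c$ independent of~$\eps$. On the other hand, $H(\nu|P^N)=\frac d2\log(1/\eps)+O(1)$ as $\eps\to0$.
\end{proof}

The second lower bound comes from a noncompact symmetry which is present when the covariances are not ordered.

\begin{proposition}\label{pr:extremal}
In the setting of Theorem~\ref{th:main}, suppose that $b_-<1<b_+$ and let $\kappa$ be the right-hand side of~\eqref{eq:main}. There exist a centered Gaussian $\nu\neq P^N$ and a symmetric matrix~$\Theta$ such that the minimizer of~\eqref{eq:problem} satisfies
\begin{equation}\label{eq:extremal}
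 \log\frac{dQ_*}{dP}=\kappa\log\frac{d\nu}{dP^N}(S_N)+\sum_{k=1}^N\Theta S_{k-1}\cdot\Delta S_k.
\end{equation}
In particular, $\cH(\nu)=\kappa H(\nu|P^N)$ and $\kappa(P)\ge\kappa$.
\end{proposition}

\begin{proof}
The problem is invariant under linear changes of coordinates in~$\R^d$. We may thus assume that $A=I$ and that $B$ is diagonal with first two entries $b_+,b_-$. Expanding the products shows that
\begin{equation}\label{eq:product}
 m+n+\frac{mn(b_+-1)(1-b_-)}{m+nb_+b_-}=\frac{(m+nb_+)(m+nb_-)}{m+nb_+b_-}.
\end{equation}
As $D_N=mI+nB$, we deduce that, on the plane of the first two coordinates,
\begin{equation}\label{eq:pencil}
 \kappa D_N^{-1}=I-\frac{nb_+b_-}{m+nb_+b_-}\,(I-B^{-1}).
\end{equation}
The quadratic form $I-B^{-1}$ is indefinite on this plane, so it is preserved by an unbounded group of hyperbolic rotations. Let $O$ be one of them that is not orthogonal, extended by the identity in the other coordinates. Then $\det O=1$ and $\Theta:=O^\top O-I\neq0$. The invariance of $I-B^{-1}$ and~\eqref{eq:pencil} give
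\[
 O^\top C_k^{-1}O-C_k^{-1}=\Theta\quad\mbox{for all }k,\qquad O^\top D_N^{-1}O-D_N^{-1}=\Theta/\kappa.
\]
Let $Q_*$ be the law of the martingale $O^{-1}S$ under~$P$, and let $\nu:=Q_*^N$. Then
\[
 \log\frac{dQ_*}{dP}=-\frac12\sum_k\Delta S_k\cdot\Theta\Delta S_k,\qquad \log\frac{d\nu}{dP^N}(y)=-\frac1{2\kappa}\,y\cdot\Theta y,
\]
and~\eqref{eq:extremal} follows by expanding $S_N\cdot\Theta S_N$. Under any $Q\in\tcM(\nu)$, the martingale $S$ is square-integrable, so the right-hand side of~\eqref{eq:extremal} has expectation $\kappa H(\nu|P^N)$. By~\eqref{eq:DV}, this number is at most $H(Q|P)$, and equality holds for $Q=Q_*$.
\end{proof}

\section{Localization and Upper Bounds}\label{se:upper}

\subsection{Preliminary Considerations}\label{se:prelim}

Let $N=2$ and write $(X,Y)=(S_1,S_2)$. If $C_1=C_2$, the upper bound has a one-line proof. Take independent $Y,Y'\sim\nu$ and set $X=(Y+Y')/2$. Then $E[Y|X]=X$ by symmetry, and the law of $(X,Y)$ has entropy exactly $2H(\nu|P^2)$.

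For unequal periods, say $d=1$, $C_1=r$ and $C_2=1-r$, a natural candidate is the Bass martingale. Here $Y=f(W_1)$ for a Brownian motion~$W$ and an increasing function~$f$, and $X=E[Y|W_r]$. However, if the support of~$\nu$ has a gap, then $f$ jumps and $E[(Y-X)^2]\ge c\sqrt{1-r}$ for some $c>0$. By~\eqref{eq:gauss}, the entropy of this martingale tends to infinity as $r\to1$.

What one would like instead is a martingale in which $X$ carries the fraction~$r$ of the variance of~$Y$, while $X$ and $Y$ given~$X$ have at least the entropies of $\sqrt r\,Y$ and $\sqrt{1-r}\,Y$, respectively. Each period then costs at most $H(\nu|P^2)$. The construction below achieves this. In several dimensions, where the fraction depends on the direction, it still delivers both entropy bounds, but the variances can no longer be matched exactly. That mismatch accounts for the second term in~\eqref{eq:main}.

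\subsection{Proofs of the Main Results}

We shall argue by induction on the number of periods, which requires a two-period estimate with weights. For $N=2$, we disintegrate $Q=Q^1\otimes Q^\bullet$; in particular, $P^\bullet(x)=\cN(x,C_2)$.

\begin{proposition}\label{pr:split}
Let $N=2$ and $w_1,w_2>0$. Let $r_-$ and $r_+$ be the smallest and largest eigenvalues of $(C_1+C_2)^{-1}C_1$, and set
\begin{equation}\label{eq:kappaw}
 \kappa:=\max\Big\{w_1+w_2,\ \Big(\frac{r_-r_+}{w_1}+\frac{(1-r_-)(1-r_+)}{w_2}\Big)^{-1}\Big\}.
\end{equation}
For every centered $\nu$ with $H(\nu|P^2)<\infty$, there exists $Q\in\tcM(\nu)$ such that
\begin{equation}\label{eq:split}
 w_1H(Q^1|P^1)+w_2E^{Q^1}[H(Q^\bullet|P^\bullet)]\le\kappa H(\nu|P^2).
\end{equation}
\end{proposition}

This is the core of the paper and will be shown in Section~\ref{se:split}. We first deduce the results stated in the Introduction.

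\begin{proof}[Proof of Theorem~\ref{th:N}]
Let $r_{k,\pm}$ be the extreme eigenvalues of $D_k^{-1}D_{k-1}$. Define $\kappa_1=1$ and
\begin{equation}\label{eq:recursion}
 \kappa_k=\max\Big\{\kappa_{k-1}+1,\ \Big(\frac{r_{k,-}r_{k,+}}{\kappa_{k-1}}+(1-r_{k,-})(1-r_{k,+})\Big)^{-1}\Big\}.
\end{equation}
We claim that $\kappa(P)\le\kappa_N$. This is trivial for $N=1$. Suppose that it holds for $N-1$ periods, and let $\nu$ be centered with $H(\nu|P^N)<\infty$. Apply Proposition~\ref{pr:split} with covariances $(D_{N-1},C_N)$ and weights $(\kappa_{N-1},1)$, and call the resulting measure $\mu\otimes Q^\bullet$. As $\mu$ is centered with finite entropy, it is the terminal law of an $(N-1)$-period martingale measure with entropy at most $\kappa_{N-1}H(\mu|P^{N-1})$. Appending the kernel $Q^\bullet(S_{N-1})$ yields an element of $\tcM(\nu)$. By the chain rule and~\eqref{eq:split}, its entropy is at most $\kappa_NH(\nu|P^N)$. Together with Lemma~\ref{le:lowerN}, this shows $N\le\kappa(P)\le\kappa_N<\infty$.

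Next, note that for $w\in(0,1)$,
\begin{equation}\label{eq:straddle}
 \frac{r_-r_+}{w}+\frac{(1-r_-)(1-r_+)}{1-w}=1-\frac{(r_+-w)(w-r_-)}{w(1-w)}.
\end{equation}
Thus the maximum in~\eqref{eq:kappaw} equals $w_1+w_2$ unless $r_-<w_1/(w_1+w_2)<r_+$. If $C_k$ and $D_{k-1}/(k-1)$ are ordered, all eigenvalues of $D_k^{-1}D_{k-1}$ lie on the same side of $(k-1)/k$. Under the hypothesis of the theorem, induction therefore gives $\kappa_k=k$ for all~$k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
If $A$ and $B$ are ordered, so are any two of their convex combinations, and Theorem~\ref{th:N} applies. Let $b_-<1<b_+$. In view of Proposition~\ref{pr:extremal}, it suffices to show that $\kappa_N$ equals~\eqref{eq:product}.

As before, take $A=I$ and $B$ diagonal. We use the subscripts $\pm$ for the diagonal entries in the positions of~$b_\pm$. The $i$th diagonal entry of $D_k^{-1}D_{k-1}$ is a fractional linear, hence monotone, function of~$B_{ii}$. Consequently, the extreme eigenvalues are the two numbers $D_{k-1,\pm}/D_{k,\pm}$, in some order. It follows that
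\[
 \hat\kappa_k:=\frac{D_{k,+}D_{k,-}}{\sum_{j\le k}C_{j,+}C_{j,-}}\quad\mbox{satisfies}\quad \frac1{\hat\kappa_k}=\frac{r_{k,-}r_{k,+}}{\hat\kappa_{k-1}}+(1-r_{k,-})(1-r_{k,+}),
\]
and $\hat\kappa_1=1$. Let $m_k$ and $n_k$ count the occurrences of $A$ and $B$ in the first $k$ periods. By~\eqref{eq:product},
\[
 \hat\kappa_k-k=(b_+-1)(1-b_-)\,\frac{m_kn_k}{m_k+n_kb_+b_-}.
\]
This is nondecreasing in $m_k$ and in~$n_k$, so $\hat\kappa_k\ge\hat\kappa_{k-1}+1$. Hence $(\hat\kappa_k)$ solves~\eqref{eq:recursion}, and $\kappa_N=\hat\kappa_N$ as required.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:feasible}]
The three conditions are clearly necessary. Suppose that they hold. By Theorem~\ref{th:N} and Lemma~\ref{le:compact}, there is a unique minimizer~$Q_*$. An entropy minimizer over a convex set dominates every competitor of finite entropy~\cite{Csiszar}, so we only need to exhibit one element of $\cMf(\nu)$.

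Let $p>0$ be the Lebesgue density of~$\nu$ and fix $j\ge1$. Let $U_0=\{0\}$ and, for $0<k<N$, let $U_k$ be the closed ball of radius $j+k$ around the origin. Let $U_N=\{y:|y|\le l,\ p(y)\ge1/l\}$, with $l\ge j$ so large that $U_{N-1}$ lies in the interior of the convex hull of the support of $\1_{U_N}dy$. For $x\in U_{k-1}$, there is a law with mean~$x$ and density proportional to $e^{\theta_k(x)\cdot y}\1_{U_k}(y)$, and $\theta_k$ is continuous. These kernels define a martingale measure $Q_j$ whose Lebesgue density is bounded, and positive exactly on $U_1\times\dots\times U_N$. Thus $Q_j\le c_jP$ and $Q_j^N\le c_j\nu$ for some $c_j\ge1$.

The measure $Q':=\sum_j2^{-j-1}c_j^{-1}Q_j$ is equivalent to~$P$, is bounded by~$P$, and has mass $s\le1/2$ and terminal marginal $\nu'\le\nu/2$. The probability measure $(\nu-\nu')/(1-s)$ is centered and bounded by~$2\nu$, so it has finite entropy. By Theorem~\ref{th:N}, it is the terminal law of a martingale measure $Q''$ with finite entropy. Now $Q'+(1-s)Q''\in\cMf(\nu)$.
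\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:hedging}]
Only the first inequality needs an argument. Write $\kappa=\kappa(P)$. The function minimized in $\pi_0(g;\gamma/\kappa)$ is smooth and coercive on~$\R^d$; let $h$ be a minimizer. The first-order condition says that the law $\nu(dy)\propto e^{\gamma(g(y)+h\cdot y)/\kappa}P^N(dy)$ is centered. With $Q_*$ the associated bridge,
\[
 \pi_0(g;\gamma/\kappa)=E^\nu[g]-\frac\kappa\gamma H(\nu|P^N)\le E^{Q_*}[g(S_N)]-\frac1\gamma H(Q_*|P)\le\pi(g;\gamma),
\]
where the last step uses~\eqref{eq:DV} and the martingale property.
\end{proof}

\begin{remark}
Theorem~\ref{th:main} has a nontrivial limit as the model degenerates. Split the coordinates as $Y=(Y',Y'')$ and take $C_1=\diag((1-\eps)I,\eps I)$ and $C_2=I-C_1$, so that $\kappa(P)=1/(2\eps(1-\eps))$. Apply~\eqref{eq:DV} to $V=c(|Y'-X'|^2+|X''|^2)/(2\eps)$ with $0<c<1$, and let first $\eps\to0$ and then $c\to1$. We obtain, for centered~$\nu$,
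\[
 \inf\big\{E\big[|Y'-X'|^2+|X''|^2\big]:\ Y\sim\nu,\ E[Y|X]=X\big\}\le H(\nu|\cN(0,I)).
\]
The left-hand side asks for a signal that reveals $Y'$ and conceals~$Y''$. It is a backward martingale transport problem as studied in~\cite{KS}. The obvious choice $X=E[Y|Y']$ gives this inequality only with an extra factor~$2$.
\end{remark}

\subsection{Proof of Proposition~\ref{pr:split}}\label{se:split}

We need three lemmas. The first constructs the localization, the second bounds the entropy of its barycenter, and the third is the matrix inequality behind our choice of control.

Fix $R=\diag(r_1,\dots,r_d)$ with $1>r_1\ge\dots\ge r_d>0$. Let $\tau_i=-\log(1-r_i)$ and $T=\tau_1$. For $t\in[0,T]$, define
\[
 \Pi_t:=\diag\big(\1_{t\ge T-\tau_1},\dots,\1_{t\ge T-\tau_d}\big),\qquad \Gamma_t:=\exp\Big(-\int_0^t\Pi_s\,ds\Big).
\]
Thus $\Pi_t$ projects onto an initial block of coordinates which grows with~$t$, and $\Gamma_t$ moves from $\Gamma_0=I$ to $\Gamma_T=I-R$. The parameter~$t$ is unrelated to the trading dates. At time~$t$ we observe $\tr\Pi_t$ linear functionals of the terminal price. They are selected by a \emph{factorization rule}, by which we mean a map $\ell(t,\Sigma)\in\R^{d\times d}$, defined for $\Sigma\succ0$, which satisfies $\ell\ell^\top=\Sigma$, is measurable in~$t$, and is locally Lipschitz in~$\Sigma$ uniformly in~$t$. Let $W$ be a $d$-dimensional Brownian motion with filtration~$(\cF_t)$.

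The following is a variant of the constructions in~\cite{Eldan,EMZ}. We include a proof because the control is singular at degenerate covariances.

\begin{lemma}\label{le:localization}
Let $\nu$ be centered and compactly supported with $\Ent(\nu)>-\infty$, and let $\ell$ be a factorization rule. There is an adapted process $(\nu_t)_{t\le T}$ of probability measures $\nu_t\ll\nu$ with $\nu_0=\nu$, continuous mean $a_t$ and continuous covariance $\Sigma_t\succ0$, such that the following hold with $L_t:=\ell(t,\Sigma_t)$.
\begin{enumerate}[(i)]
\item $\int f\,d\nu_t$ is a martingale for every bounded measurable~$f$.
\item $da_t=L_t\Pi_t\,dW_t$, and $\Sigma_t+\int_0^tL_s\Pi_sL_s^\top ds$ is a bounded martingale.
\item $E[\Ent(\nu_t)]\ge\Ent(\nu)+\frac12\log\det\Gamma_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a vector $u$ and a symmetric matrix~$q$, consider the probability measure proportional to $e^{u\cdot y-y\cdot qy/2}\nu(dy)$. Its mean and covariance are smooth in $(u,q)$, and the covariance is positive definite. Denote this measure at $(u_t,q_t)$ by~$\nu_t$, and set $G_t:=(L_t^\top)^{-1}\Pi_t$. The system
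\[
 du_t=G_t\,dW_t+G_tG_t^\top a_t\,dt,\qquad dq_t=G_tG_t^\top dt,\qquad (u_0,q_0)=0
\]
has locally Lipschitz coefficients, hence a unique strong solution up to explosion. Let $\sigma_j$ be the first time that $|u_t|+|q_t|\ge j$, capped at~$T$, and let $\sigma=\lim_j\sigma_j$. By It\^o's formula, $F_t:=d\nu_t/d\nu$ satisfies
\[
 dF_t(y)=F_t(y)\,\xi_t(y)\cdot dW_t,\qquad \xi_t(y):=G_t^\top(y-a_t).
\]
Since $G_t^\top\Sigma_tG_t=\Pi_t$, we have $\int|\xi_t|^2d\nu_t=\tr\Pi_t$. Applying It\^o's formula to $F\log F$ and integrating against~$\nu$ gives
\begin{equation}\label{eq:infoRate}
 E[H(\nu_{t\wedge\sigma_j}|\nu)]=\frac12E\int_0^{t\wedge\sigma_j}\tr\Pi_s\,ds\le-\frac12\log\det\Gamma_t.
\end{equation}

We now exclude explosion. Each moment of $\nu_{t\wedge\sigma_j}$ is a continuous martingale, bounded uniformly in~$j$. Hence $\nu_t$ a.s.\ has a weak limit as $t\uparrow\sigma$. By~\eqref{eq:infoRate}, Fatou's lemma and lower semicontinuity, the limit has finite entropy relative to~$\nu$. In particular, it has a Lebesgue density and an invertible covariance. As $G_tG_t^\top\preceq\Sigma_t^{-1}$, the paths of~$G$, and then also those of $(u,q)$, are a.s.\ bounded on $[0,\sigma)$. Thus $\sigma_j=T$ for all large~$j$, almost surely.

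Part~(i) follows by bounded convergence. Integrating $y\,dF_t(y)$ against~$\nu$ yields $da_t=\Sigma_tG_t\,dW_t=L_t\Pi_t\,dW_t$. The rest of~(ii) follows from $\Sigma_t=\int yy^\top d\nu_t-a_ta_t^\top$ and $L_t\Pi_tL_t^\top\preceq\Sigma_t$. Finally, let $p$ be the density of~$\nu$, so that $\log p\in L^1(\nu)$. We have $-\Ent(\nu_t)=H(\nu_t|\nu)+\int\log p\,d\nu_t$. Taking expectations and using (i), \eqref{eq:infoRate} and Fatou's lemma gives~(iii).
\end{proof}

From now on, $Y$ denotes a random variable, on an extension of the probability space, whose conditional law given $\cF_T$ is~$\nu_T$. By~(i), its conditional law given $\cF_t$ is~$\nu_t$. The processes $G_t,\xi_t$ and the stopping times $\sigma_j$ are as in the preceding proof.

\begin{lemma}\label{le:barycenter}
In the setting of Lemma~\ref{le:localization}, for any factorization rule,
\[
 \Ent(a_T)\ge\Ent(\nu)+\tfrac12\log\det R.
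\]
\end{lemma}

\begin{proof}
Let $\eps\in(0,1)$ and $Z:=a_T+\eps(Y-a_T)$. Write $I(Z;W)$ for the mutual information of $Z$ and the path~$W$; that is, the entropy of their joint law relative to the product of the marginals. Conditionally on~$W$, the law of $Z$ is a scaled translate of~$\nu_T$. Lemma~\ref{le:localization}\,(iii) therefore gives
\begin{equation}\label{eq:entZ}
\begin{split}
 \Ent(Z)&=E[\Ent(\nu_T)]+d\log\eps+I(Z;W)\\
 &\ge\Ent(\nu)-\frac12\sum_i\tau_i+d\log\eps+I(Z;W).
\end{split}
\end{equation}
To bound $I(Z;W)$ from below, we first bound the conditional covariance of~$Z$ from above. By Lemma~\ref{le:localization}\,(ii) and $L_t\Pi_tL_t^\top\preceq\Sigma_t$, the process $e^t\Sigma_t$ is a submartingale in the order of symmetric matrices. Moreover, $E[Z|\cF_t]=a_t$ and $\Cov(a_T|\cF_t)=\Sigma_t-E[\Sigma_T|\cF_t]$. Hence
\begin{equation}\label{eq:covZ}
 \Cov(Z|\cF_t)=\Sigma_t-(1-\eps^2)E[\Sigma_T|\cF_t]\preceq v_t\Sigma_t,
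\end{equation}
where $v_t:=1-(1-\eps^2)e^{t-T}$.

Fix $j$ and let $M_t:=\int_0^{t\wedge\sigma_j}v_s^{-1}G_s\,dW_s$; the integrand is bounded. For $z\in\R^d$, set
\[
 V(z):=z\cdot M_T-\int_0^Ta_t\cdot dM_t-\frac12\int_0^{\sigma_j}\frac{|\xi_t(z)|^2}{v_t^2}\,dt.
\]
This is a quadratic polynomial in~$z$ with integrable, $\cF_T$-measurable coefficients. For fixed~$z$, the variable $e^{V(z)}$ is the stochastic exponential of $\int_0^{\cdot\wedge\sigma_j}v_t^{-1}\xi_t(z)\cdot dW_t$ at time~$T$, and so has mean one. Applying~\eqref{eq:DV} to the joint law and the product law of $(Z,W)$, we obtain $I(Z;W)\ge E[V(Z)]$.

We evaluate the three terms of $E[V(Z)]$. The first is
\[
 E[Z\cdot M_T]=E[a_T\cdot M_T]=E\int_0^{\sigma_j}\frac{\tr(L_t\Pi_tG_t^\top)}{v_t}\,dt=E\int_0^{\sigma_j}\frac{\tr\Pi_t}{v_t}\,dt,
\]
and the second vanishes. For the third, \eqref{eq:covZ} yields $E[|\xi_t(Z)|^2|\cF_t]\le v_t\tr\Pi_t$. Letting $j\to\infty$, we conclude that
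\[
 I(Z;W)\ge\frac12\int_0^T\frac{\tr\Pi_t}{v_t}\,dt=\frac12\sum_i\int_0^{\tau_i}\frac{e^s\,ds}{e^s-1+\eps^2}=\frac12\sum_i\log\frac{e^{\tau_i}-1+\eps^2}{\eps^2}.
\]
When this is inserted in~\eqref{eq:entZ}, the terms in $\log\eps$ cancel and we find
\[
 \Ent(Z)\ge\Ent(\nu)+\frac12\sum_i\log(1-e^{-\tau_i})=\Ent(\nu)+\frac12\log\det R.
\]
As $\eps\to0$, we have $Z\to a_T$ within a fixed compact set. The claim follows because $\Ent$ is weakly upper semicontinuous on the laws supported in that set.
\end{proof}

Given a projection $\Pi$ onto an initial block of coordinates, we write $K_{11},K_{12},K_{21},K_{22}$ for the corresponding blocks of a matrix~$K$. The factorizations in the next lemma are optimal transport maps between Gaussians for a weighted quadratic cost. Such weights are used in~\cite{CGS} to interpolate between the Brenier and Knothe maps.

\begin{lemma}\label{le:matrix}
Let $\Sigma\succ0$ and $\lambda\in(0,1)$. Set $\Lambda=\lambda\Pi+(1-\lambda)(I-\Pi)$ and $K=\Lambda^{-1}(\Lambda\Sigma\Lambda)^{1/2}$. Then $KK^\top=\Sigma$, and there is a matrix $U$ such that
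\[
 K_{12}=(1-\lambda)U,\qquad K_{21}^\top=\lambda U,\qquad \tfrac12|U|^2\le\phi(\Sigma).
\]
\end{lemma}

\begin{proof}
Clearly $KK^\top=\Sigma$. As $\Lambda K$ is symmetric, the blocks $K_{11}$ and $K_{22}$ are symmetric and $\lambda K_{12}=(1-\lambda)K_{21}^\top$. The two identities thus hold for $U:=K_{12}+K_{21}^\top$.

Let $J=2\Pi-I$. The matrix $JK=(J\Lambda^{-1})(\Lambda K)$ is the product of a symmetric and a positive definite matrix, so its eigenvalues $\mu_i$ are real. Using $\log x\le x-1$,
\[
 d+\log\det\Sigma=d+\sum_i\log\mu_i^2\le\tr(JKJK)=|K_{11}|^2+|K_{22}|^2-2\tr(K_{12}K_{21}).
\]
Subtracting this from $\tr\Sigma=|K|^2$ gives
\[
 2\phi(\Sigma)\ge|K_{12}|^2+|K_{21}|^2+2\tr(K_{12}K_{21})=|U|^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:split}]
After a linear change of coordinates, $C_1=R$ and $C_2=I-R$ with $R$ as above. Then $P^2=\cN(0,I)$, $r_+=r_1$ and $r_-=r_d$. By homogeneity, we may assume that $(w_1,w_2)=(w,1-w)$. Denote the left-hand side of~\eqref{eq:split} by $\Phi(Q)$. There are five steps.

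\begin{step}
It suffices to treat compactly supported~$\nu$. Indeed, let $\nu_j$ be obtained by conditioning $\nu$ on the ball of radius~$j$ and recentering. Then $\nu_j\to\nu$ weakly and $H(\nu_j|P^2)\to H(\nu|P^2)$. Suppose that $Q_j\in\tcM(\nu_j)$ satisfy~\eqref{eq:split}. Their entropies are bounded, so by Lemma~\ref{le:compact} a subsequence converges to a martingale measure $Q$ with $Q^2=\nu$. We have
\[
 \Phi(Q)=wH(Q^1|P^1)+(1-w)H(Q|Q^1\otimes P^\bullet).
\]
Relative entropy is jointly lower semicontinuous and $Q\mapsto Q^1\otimes P^\bullet$ is weakly continuous. Hence $Q$ satisfies~\eqref{eq:split}, and in particular $Q\ll P$.
\end{step}

\begin{step}
Let $\nu$ have compact support and apply Lemma~\ref{le:localization} with a factorization rule to be specified later. Let $Q$ be the law of $(X,Y)$, where $X:=a_T$. This is a martingale measure with $Q^2=\nu$. We express its cost in terms of
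\[
 \tS_t:=\Gamma_t^{-1/2}\Sigma_t\Gamma_t^{-1/2},\qquad \delta_i(t):=\tfrac12E\big[(\tS_t-\Sigma_0)_{ii}\big],\qquad \eta_t:=H(\nu|P^2)+\sum_i\delta_i(t).
\]
By~\eqref{eq:gauss} and Lemma~\ref{le:localization}\,(iii),
\begin{equation}\label{eq:eta}
 E[\phi(\tS_t)]\le E\big[H(\nu_t|\cN(a_t,\Gamma_t))\big]\le\eta_t.
\end{equation}
Since $Q^\bullet(X)=E[\nu_T|X]$ and $P^\bullet(X)=\cN(a_T,\Gamma_T)$, convexity of the entropy shows that $E^{Q^1}[H(Q^\bullet|P^\bullet)]\le\eta_T$.

For the first period, $\Cov(X)=\Sigma_0-E[\Sigma_T]$ gives $E[X_i^2]=r_i(\Sigma_0)_{ii}-2(1-r_i)\delta_i(T)$. Hence \eqref{eq:gauss} and Lemma~\ref{le:barycenter} imply
\[
 H(Q^1|P^1)\le-\Ent(\nu)+\frac d2\log(2\pi)+\sum_i\frac{E[X_i^2]}{2r_i}=\eta_0-\sum_i\frac{1-r_i}{r_i}\,\delta_i(T).
\]
Adding the two bounds with their weights, we arrive at
\begin{equation}\label{eq:cost}
 \Phi(Q)\le\eta_0+\sum_i\Big(1-\frac w{r_i}\Big)\delta_i(T).
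\end{equation}
\end{step}

\begin{step}
Let $K_t:=\Gamma_t^{-1/2}L_t$, so that $K_tK_t^\top=\tS_t$. Choosing the factorization rule amounts to choosing $K_t$ as a function of $(t,\tS_t)$. By Lemma~\ref{le:localization}\,(ii), each $\delta_i$ is absolutely continuous with
\[
 \delta_i'(t)=\frac12\sum_j\big((\Pi_t)_{ii}-(\Pi_t)_{jj}\big)E\big[(K_t)_{ij}^2\big].
\]
This is nonnegative for $i$ in the first block of $\Pi_t$ and nonpositive for $i$ in the second. The sums over the two blocks are $\rho_t^+$ and $-\rho_t^-$, respectively, where
\[
 \rho_t^+:=\tfrac12E\big[|\Pi_tK_t(I-\Pi_t)|^2\big],\qquad \rho_t^-:=\tfrac12E\big[|(I-\Pi_t)K_t\Pi_t|^2\big].
\]
Both vanish for $t\ge T_0:=\tau_1-\tau_d$, since $\Pi_t=I$ from then on. Set
\[
 \alpha:=1-\frac w{r_+},\qquad \beta:=\frac w{r_-}-1,
\]
so that $-\beta\le1-w/r_i\le\alpha$ for all~$i$. Then~\eqref{eq:cost} and the definition of $\eta$ yield
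\begin{equation}\label{eq:control}
 \Phi(Q)\le\eta_0+\int_0^{T_0}(\alpha\rho_t^++\beta\rho_t^-)\,dt,\qquad \eta_t'=\rho_t^+-\rho_t^-.
\end{equation}
\end{step}

\begin{step}
Suppose that $w\notin(r_-,r_+)$, so that $\kappa=1$ by~\eqref{eq:straddle}. If $w\le r_-$, then $\beta\le0$. We take $K_t$ to be the lower triangular Cholesky factor of~$\tS_t$, which makes $\rho^+=0$. If $w\ge r_+$, then $\alpha\le0$. We take the upper triangular factor with positive diagonal, which makes $\rho^-=0$. Both factors are smooth functions of~$\tS_t$, so they define factorization rules. In either case, \eqref{eq:control} gives $\Phi(Q)\le\eta_0=H(\nu|P^2)$.
\end{step}

\begin{step}
It remains to treat $r_-<w<r_+$, where $\alpha,\beta>0$. For $t\le T_0$, define
\[
 \lambda_t:=\frac{\alpha e^{T_0-t}}{\alpha e^{T_0-t}+\beta},\qquad k_t:=(\alpha+\beta)\lambda_t-\alpha.
\]
Then $\lambda'=-\lambda(1-\lambda)$ and $k_{T_0}=0$. For $t<T_0$, let $K_t$ be the factor of $\tS_t$ given by Lemma~\ref{le:matrix} with $\Pi_t$ and~$\lambda_t$. For $t\ge T_0$, let $K_t=\tS_t^{1/2}$. This is a factorization rule because $\lambda$ stays in a compact subset of $(0,1)$. By Lemma~\ref{le:matrix} and~\eqref{eq:eta}, for $t<T_0$,
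\[
 \rho_t^+=(1-\lambda_t)^2z_t,\qquad \rho_t^-=\lambda_t^2z_t\qquad\mbox{for some }0\le z_t\le\eta_t.
\]
Using $\alpha+k=(\alpha+\beta)\lambda$ and $\beta-k=(\alpha+\beta)(1-\lambda)$, we obtain
\begin{align*}
 \alpha\rho^++\beta\rho^-+(k\eta)'&=(\alpha+k)\rho^++(\beta-k)\rho^-+k'\eta\\
 &=(\alpha+\beta)\lambda(1-\lambda)(z-\eta)\le0.
\end{align*}
We integrate over $[0,T_0]$ and conclude from~\eqref{eq:control} that $\Phi(Q)\le(1+k_0)H(\nu|P^2)$.

To identify the constant, write $x=r_+-w$ and $y=w-r_-$, so that $\alpha=x/r_+$ and $\beta=y/r_-$. As $e^{T_0}=(1-r_-)/(1-r_+)$,
\[
 k_0=\frac{\alpha\beta(e^{T_0}-1)}{\alpha e^{T_0}+\beta}=\frac{xy(x+y)}{x\,r_-(1-r_-)+y\,r_+(1-r_+)}=\frac{xy}{w(1-w)-xy}.
\]
Thus $1+k_0$ is the reciprocal of~\eqref{eq:straddle}, which is~$\kappa$. \qedhere
\end{step}
\end{proof}

\begin{thebibliography}{99}

\bibitem{ALS}
B.~Acciaio, M.~Larsson, and W.~Schachermayer.
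\newblock The space of outcomes of semi-static trading strategies need not be closed.
\newblock {\em Finance Stoch.}, 21(3):741--751, 2017.

\bibitem{AKG}
A.~Atalik, A.~K\"ose, and M.~Gastpar.
\newblock Differential entropy of the conditional expectation under additive {G}aussian noise.
\newblock {\em IEEE Trans. Signal Process.}, 70, 2022.

\bibitem{BBBL}
J.~Backhoff, M.~Beiglb\"ock, G.~Bifronte, and A.~Ley.
\newblock Bridging classical and martingale {S}chr\"odinger bridges.
\newblock {\em Preprint arXiv:2604.01299}, 2026.

\bibitem{CGS}
G.~Carlier, A.~Galichon, and F.~Santambrogio.
\newblock From {K}nothe's transport to {B}renier's map and a continuation method for optimal transport.
\newblock {\em SIAM J. Math. Anal.}, 41(6):2554--2576, 2010.

\bibitem{CD}
A.~Cohen and Y.~Dolinsky.
\newblock A scaling limit for utility indifference prices in the discretised {B}achelier model.
\newblock {\em Finance Stoch.}, 26(2):335--358, 2022.

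\bibitem{Cont}
R.~Cont.
\newblock Legendre duality and a sharp symmetrised transport inequality for continuous martingales.
\newblock {\em Preprint arXiv:2612.21277}, 2026.

\bibitem{Csiszar}
I.~Csisz\'ar.
\newblock {$I$}-divergence geometry of probability distributions and minimization problems.
\newblock {\em Ann. Probab.}, 3:146--158, 1975.

\bibitem{DZ}
Y.~Dolinsky and X.~Zhang.
\newblock Scaling limits for exponential hedging in the {B}rownian framework.
\newblock {\em SIAM J. Control Optim.}, to appear.

\bibitem{EAM}
A.~El~Alaoui and A.~Montanari.
\newblock An information-theoretic view of stochastic localization.
\newblock {\em Preprint arXiv:2109.00709}, 2021.

\bibitem{Eldan}
R.~Eldan.
\newblock Thin shell implies spectral gap up to polylog via a stochastic localization scheme.
\newblock {\em Geom. Funct. Anal.}, 23(2):532--569, 2013.

\bibitem{Eldan20}
R.~Eldan.
\newblock Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation.
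\newblock {\em Probab. Theory Related Fields}, 176:737--755, 2020.

\bibitem{EMZ}
R.~Eldan, D.~Mikulincer, and A.~Zhai.
\newblock The {CLT} in high dimensions: quantitative bounds via martingale embedding.
\newblock {\em Ann. Probab.}, 48(5):2494--2524, 2020.

\bibitem{HL}
P.~Henry-Labord\`ere.
\newblock From (martingale) {S}chr\"odinger bridges to a new class of stochastic volatility models.
\newblock {\em Preprint arXiv:1904.04554}, 2019.

\bibitem{KS}
D.~Kramkov and M.~S\^irbu.
\newblock Backward martingale transport and {F}itzpatrick functions in pseudo-{E}uclidean spaces.
\newblock {\em Ann. Appl. Probab.}, 34, 2024.

\bibitem{NW}
M.~Nutz and J.~Wiesel.
\newblock On the martingale {S}chr\"odinger bridge between two distributions.
\newblock {\em Preprint arXiv:2401.05209}, 2024.

\bibitem{NWZ}
M.~Nutz, J.~Wiesel, and L.~Zhao.
\newblock Martingale {S}chr\"odinger bridges and optimal semistatic portfolios.
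\newblock {\em Finance Stoch.}, 27(1):233--254, 2023.
\newblock Numbering refers to the arXiv version of April 2022.

\end{thebibliography}

\end{document}
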